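# One Distribution, Many Models: Splitting and Merging Mixtures of Subcubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution on $\{0,1\}^n$ can be a mixture of $k$ subcubes in many different ways. We ask how far apart two such realizations can be. We measure their distance by the probability mass that must be split into half-subcubes, or merged back, to turn one into the other. The natural induction bounds this by $O(k)$. We show that the worst case is
$$\exp\Big(\Theta\big(\sqrt{\log k\,\log\log k}\big)\Big).$$
The upper bound comes from a dimension-free inequality for linear relations among subcubes. The lower bound holds even for two realizations of the uniform distribution.

As an application, a sample labelled by its component in one realization can be relabelled exactly for any other, in expected polynomial time, by reading $k^{o(1)}$ of its coordinates on average. We also determine how large a stochastic decision tree must be to approximately generate an arbitrary decomposition of the uniform distribution into $k$ subcubes. The answer is $2^{2^{(\log k)^{1/2+o(1)}}}$ leaves.

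## 1 Introduction

### 1.1 Background

A *subcube* $C$ of $\{0,1\}^n$ is described by a word in $\{0,1,*\}^n$, where $*$ marks a free coordinate. Let $U_C$ be the uniform distribution on $C$. A *realization* of a distribution $\mathcal D$ is a probability vector $\pi$ on subcubes with $\sum_C\pi(C)U_C=\mathcal D$. Its *size* is the number of subcubes of positive weight.

Chen and Moitra [CM19] showed that a distribution with a realization of size $k$ can be learned in time $O_k(n^{O(\log k)})\cdot\mathrm{poly}(1/\epsilon)$. Much of their work goes into coping with the fact that the realization is not unique. In this paper we study that non-uniqueness itself.

There are two elementary ways to change a realization without changing the distribution:

1. A **split** takes weight $t$ from a subcube $C$, picks a free coordinate $i$, and gives weight $t/2$ to each of the halves $C^{i\to0}$ and $C^{i\to1}$.
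2. A **merge** is the reverse of a split.

Weights must stay nonnegative, and either move costs $t$. So the cost of a sequence of moves is the expected number of times that a random sample changes component. Let $\mathrm{dist}(\pi,\pi')$ be the least cost of going from $\pi$ to $\pi'$.

Detours can be necessary. The subcubes $000,\ 111,\ 01{*},\ {*}01,\ 1{*}0$ partition $\{0,1\}^3$, but no two of them can be merged. To reach the one-component realization of the uniform distribution, we first have to split.

**Question 1.1.** *Let $\Delta(k)$ be the supremum of $\mathrm{dist}(\pi,\pi')$ over all $n$ and all pairs of realizations of size at most $k$ of the same distribution. How fast does $\Delta(k)$ grow?*

Breaking a cube into its points shows that $\Delta(k)=\Omega(\log k)$. The induction behind the robust identifiability lemma in [CM19, Section 5.4] removes one component at a time, and it gives $\Delta(k)=O(k)$ (see Section 6). We know of no earlier sublinear bound, and we have not seen the question posed.

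Related objects appear in two other areas. In query complexity, realizations of the uniform distribution underlie the partition bound of Jain and Klauck [JK10]. If the subcubes are disjoint and each fixes at most $d$ coordinates, then $d^2$ queries find the one containing the input (see [JLV14]). Harsha, Jain and Radhakrishnan [HJR16] proved a nearly quadratic simulation under product distributions that allows overlaps, but it recovers only a Boolean output.

In proof complexity, partitions into subcubes are the unsatisfiable hitting formulas [FHRSV24], and identities among subcubes define the proof system of [FMSV20]. A recent preprint [HN26] relates hitting formulas to Nullstellensatz proofs and studies a fractional version. That line of work counts clauses or monomials, whereas we charge for probability mass.

### 1.2 Our Results and Techniques

The answer to Question 1.1 is neither polylogarithmic nor polynomial. Write
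$$\Lambda(k)=\exp\sqrt{\ln k\,\ln\ln k}.$$

**Theorem 1.2.** *For all sufficiently large $k$,*
$$\Lambda(k)^{1/23}\le\Delta(k)\le\Lambda(k)^{\sqrt2+o(1)}.$$
*The upper bound is achieved by a sequence in which all splits precede all merges. The lower bound holds even if the distribution is uniform and one realization consists of the whole cube.*

In particular, any two realizations have a common refinement in which the average sample has been split only $k^{o(1)}$ times.

Our first step is to show that allowing negative weights along the way saves nothing. This leaves a problem in linear algebra. The difference of two realizations is a linear relation among the $U_C$, that is, a kernel vector of the moment matrix of [CM19]. We want to express it with small coefficients in terms of the three-term relations $U_C=\frac12U_{C^{i\to0}}+\frac12U_{C^{i\to1}}$.

For the upper bound, we remove one of the letters $0,1,*$ from the last coordinate, after which the relation breaks into two relations in lower dimension. Removing $*$ means splitting. This is wasteful when almost every component is free in that coordinate, because we move nearly all the mass and separate very little. In that case we remove the rarer of $0$ and $1$. Doing so is cheap, but it increases the total absolute weight.

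The key is to measure the relation in $\ell_\theta$ for some $\theta$ slightly below $1$. In this measure, one of the two options always pays for itself. The options are the Shannon and Davio expansions from logic synthesis [DDT78]. What is new is the rule for choosing between them and the resulting inequality.

For the lower bound, we place copies of a low-degree density on many nearly disjoint blocks of coordinates, in such a way that their average is uniform. We then construct a function on subcubes that barely changes under any single move, yet distinguishes this realization from the whole cube. The function is a complex Riesz product, as in Salem and Zygmund [SZ47], over the blocks in the closure of the fixed coordinates. The closure operation is borrowed from proof complexity [AR01].

### 1.3 Applications

A *labelled sample* from $\pi$ is a pair $(C,x)$ with $C\sim\pi$ and $x\sim U_C$. Suppose that two models explain the same data, and we know which component of the first produced $x$. How much of $x$ must we read to draw a component for the second?

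**Theorem 1.3.** *There is an algorithm that takes realizations $\pi,\pi'$ of size at most $k$ of the same distribution, together with a labelled sample $(C,x)$ from $\pi$, and outputs $C'$ such that $(C',x)$ is exactly a labelled sample from $\pi'$. In expectation, it reads at most $\Lambda(k)^{\sqrt2+o(1)}$ coordinates of $x$ and performs $\mathrm{poly}(n,k)$ operations on real numbers.*

A *stochastic decision tree* has decision nodes, which read a coordinate, and stochastic nodes, which pick a child at random. On a uniform input, the leaves of such a tree form a realization of the uniform distribution. This is how [CM19] reduces learning these trees to learning mixtures of subcubes. Our second application is a quantitative converse.

Allow the leaves to be labelled by subcubes. Let $T_\epsilon(k)$ be the least $T$ with the following property: for every realization $\pi$ of a uniform distribution of size at most $k$, some tree with at most $T$ leaves generates a pair (label, input) that is within total variation distance $\epsilon$ of a labelled sample from $\pi$.

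**Theorem 1.4.** *For every fixed $0<\epsilon<1$,*
$$\Omega\big(\sqrt{\log k}\big)\le\log\log T_\epsilon(k)\le O\big(\sqrt{\log k\,\log\log k}\big).$$

### 1.4 More Results

By duality, Theorem 1.2 is also a stability theorem for multilinear polynomials.

**Corollary 1.5.** *Suppose that $\psi:\{0,\frac12,1\}^n\to\mathbb R$ satisfies $|\psi(\mu)-\frac12\psi(\mu^{i\to0})-\frac12\psi(\mu^{i\to1})|\le1$ whenever $\mu_i=\frac12$. Then on any $k$ points, $\psi$ is within $\Lambda(k)^{\sqrt2+o(1)}$ of a multilinear polynomial. An error of $\Lambda(k)^{\Omega(1)}$ can be unavoidable.*

Our subpolynomial bounds need the components to be subcubes and the distributions to agree. In Section 6 we show that for general product distributions, the answer to Question 1.1 is $\Theta(k)$. We also show that if two mixtures of subcubes are only $k^{-1/4}$-close, then even approximate relabelling can require $\Omega(\sqrt k)$ queries.

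### 1.5 Organization

- Section 2 reduces the problem to linear algebra.
- Sections 3 and 4 prove the upper and lower bounds of Theorem 1.2.
- Section 5 proves Theorems 1.3 and 1.4.
- Section 6 proves the results of Section 1.4.

## 2 Preliminaries

### 2.1 Notation and Definitions

We work with real vectors indexed by subcubes, and write $[C]$ for the basis vector of $C$. A vector $c$ is a *relation* if $\sum_Cc(C)U_C=0$. For a subcube $C$ and a free coordinate $i$ of $C$, let
$$\partial(C,i)=\tfrac12[C^{i\to0}]+\tfrac12[C^{i\to1}]-[C].$$
Extend $\partial$ linearly to real vectors $f$ indexed by such pairs. We call $f$ a *filling* of $c$ if $\partial f=c$.

For $0<\theta<1$, let $\|c\|_\theta=(\sum_C|c(C)|^\theta)^{1/\theta}$. We use three standard facts:

- $\|c+c'\|_\theta^\theta\le\|c\|_\theta^\theta+\|c'\|_\theta^\theta$.
- $\|c\|_1\le\|c\|_\theta$.
- If $c$ has at most $m$ nonzero entries, then $\|c\|_\theta\le m^{1/\theta-1}\|c\|_1$.

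### 2.2 Negative Weights Do Not Help

A sequence of moves from $\pi$ to $\pi'$ gives a filling of $\pi'-\pi$ whose $\ell_1$ norm is at most the cost of the sequence. The converse is less clear, because a filling may use subcubes that are not even contained in the support of the distribution.

**Lemma 2.1.** *Let $\pi,\pi'$ be realizations and let $f$ be a filling of $\pi'-\pi$. Then $\pi$ can be turned into $\pi'$ by finitely many splits followed by finitely many merges, at total cost at most $\|f\|_1$.*

*Proof.* Consider the pairs of nonnegative vectors $(u,v)$ with
$$\partial(u-v)=\pi'-\pi,\qquad\|u\|_1+\|v\|_1\le\|f\|_1.$$
They form a compact set, which contains the pair given by the positive and negative parts of $f$. Choose a pair that minimizes $\sum_{(C,i)}(u+v)(C,i)\dim C$, and put
$$\sigma=\pi+\partial u=\pi'+\partial v.$$

We claim that $\sigma\ge0$. Suppose that $\sigma(C)<0$. Only splits of $C$ itself lower its weight, so $u(C,i)$ and $v(C,j)$ are both at least some $t>0$, for some $i$ and $j$. If $i=j$, we subtract $t$ from both and contradict minimality.

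If $i\ne j$, then splitting $C$ along both coordinates gives the same four quarters in either order. Therefore
$$\partial(C,i)-\partial(C,j)=\tfrac12\sum_{a\in\{0,1\}}\partial(C^{j\to a},i)-\tfrac12\sum_{a\in\{0,1\}}\partial(C^{i\to a},j).$$
In $u$, take weight $t$ from $(C,i)$ and give $t/2$ to each $(C^{j\to a},i)$. In $v$, take weight $t$ from $(C,j)$ and give $t/2$ to each $(C^{i\to a},j)$. This preserves $\partial(u-v)$ and both norms, and it lowers the objective by $2t$. The claim follows.

Now start from $\pi$ and perform the splits in $u$ in order of decreasing dimension. Each subcube receives all its incoming weight before it is split, and it ends with weight $\sigma(C)\ge0$. So no weight is ever negative. In the same way, $v$ takes $\pi'$ to $\sigma$. Reversing this second sequence gives the merges. ∎

Lower bounds will come from the following observation. For a function $\psi$ on subcubes, write $\langle\psi,c\rangle=\sum_C\psi(C)c(C)$.

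**Observation 2.2.** *If $|\langle\psi,\partial(C,i)\rangle|\le\eta$ for all $(C,i)$, then $\mathrm{dist}(\pi,\pi')\ge|\langle\psi,\pi-\pi'\rangle|/\eta$.*

Indeed, a move of cost $t$ changes $\langle\psi,\cdot\rangle$ by at most $\eta t$.

## 3 Connecting Realizations at Subpolynomial Cost

The goal of this section is the following inequality, in which neither $n$ nor $k$ appears.

**Theorem 3.1.** *Let $r\ge1$ be real and let $\theta=r/(r+1)$. Every relation $c$ has a filling $f$ with*
$$\|f\|_1\le6(8r)^{r+1}\,\|c\|_\theta.$$

### 3.1 Eliminating a Coordinate

If $u$ is a vector in dimension $n-1$ and $a\in\{0,1,*\}$, let $u\circ a$ be the result of appending $a$ to every word. This operation commutes with $\partial$. Any vector in dimension $n$ can be written as
$$c=c_0\circ0+c_1\circ1+c_*\circ{*}.$$
Suppose that $c$ is a relation. Restricting to $x_n=0$ and to $x_n=1$ shows that $c_0+\frac12c_*$ and $c_1+\frac12c_*$ are relations. Hence so are $c_1-c_0$ and $c_*+2c_0$.

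Let $S(u)$ be the vector that gives coefficient $u(C)$ to the pair $(C{*},n)$. Then $\|S(u)\|_1=\|u\|_1$, and
$$\partial S(u)=\tfrac12u\circ0+\tfrac12u\circ1-u\circ{*}.$$
This yields two decompositions of $c$:
$$c=-\partial S(c_*)+(c_0+\tfrac12c_*)\circ0+(c_1+\tfrac12c_*)\circ1,\tag{1}$$
$$c=\partial S(2c_0)+(c_1-c_0)\circ1+(c_*+2c_0)\circ{*}.\tag{2}$$
We choose between them using the threshold $\tau=(8r)^{-r}$.

> **Algorithm 1: Fill$(c)$**
>
> 1. If $c=0$, return $0$.
> 2. Let $p_a=\|c_a\|_\theta^\theta/\|c\|_\theta^\theta$ for $a\in\{0,1,*\}$. Assume that $p_0\le p_1$. Otherwise, exchange the roles of $0$ and $1$ below.
> 3. If $p_0+p_1>\tau$, return $-S(c_*)+\mathrm{Fill}(c_0+\frac12c_*)\circ0+\mathrm{Fill}(c_1+\frac12c_*)\circ1$.
> 4. Otherwise, return $S(2c_0)+\mathrm{Fill}(c_1-c_0)\circ1+\mathrm{Fill}(c_*+2c_0)\circ{*}$.

The only relation in dimension zero is $0$. So the recursion terminates, and by (1) and (2) it returns a filling of $c$.

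### 3.2 Each Step Pays for Itself

*Proof of Theorem 3.1.* Put $K=48r/\tau=6(8r)^{r+1}$. We prove by induction on $n$ that $f=\mathrm{Fill}(c)$ satisfies $\|f\|_1\le K\|c\|_\theta$. The case $c=0$ is trivial, so rescale to make $\|c\|_\theta=1$.

Let $p=p_0+p_1=1-p_*$, and let $F(y)=y^{1/\theta}=y^{1+1/r}$. Note that $\|c_a\|_1\le F(p_a)\le p_a$.

**Case 1: $p>\tau$.** Let $Z$ take the values $0,1,\frac12$ with probabilities $p_0,p_1,p_*$. By subadditivity and Jensen's inequality,
$$\|c_0+\tfrac12c_*\|_\theta\le F(p_0+2^{-\theta}p_*)=F\big(\mathbb E(1-Z)^\theta\big)\le1-\mathbb EZ.$$
For the other half, we use that $F''\ge1/r$ on $(0,1]$. This gives
$$\|c_1+\tfrac12c_*\|_\theta\le F(\mathbb EZ^\theta)\le\mathbb EZ-\frac{\mathrm{Var}(Z^\theta)}{2r}.$$
Since $p_1>\tau/2$ and $\theta\ge\frac12$,
$$\mathrm{Var}(Z^\theta)\ge p_1p_*(1-2^{-\theta})^2\ge\frac{\tau p_*}{24}.$$
The induction hypothesis now gives
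$$\|f\|_1\le p_*+K\Big(1-\frac{\tau p_*}{48r}\Big)=K.$$

**Case 2: $p\le\tau$.** Here $\|2c_0\|_1\le2p_0\le p$, and
$$\|c_1-c_0\|_\theta\le p\cdot p^{1/r}\le\frac p{8r}.$$
We have $p_0\le p/2$, and $1-2^{-y}\ge y/2$ for $y\in[0,1]$. Hence
$$\|c_*+2c_0\|_\theta\le F\big(1-p+2^{\theta-1}p\big)\le1-p\big(1-2^{-1/(r+1)}\big)\le1-\frac p{4r}.$$
Since $K\ge8r$, the induction hypothesis gives
$$\|f\|_1\le p+K\Big(1-\frac p{8r}\Big)\le K.\qquad∎$$

*Proof of the upper bound in Theorem 1.2.* The relation $c=\pi'-\pi$ has at most $2k$ nonzero entries, and $\|c\|_1\le2$. By Theorem 3.1,
$$\|\mathrm{Fill}(c)\|_1\le12(8r)^{r+1}(2k)^{1/r}.\tag{3}$$
For $r=\sqrt{2\ln k/\ln\ln k}$, the right side is $\Lambda(k)^{\sqrt2+o(1)}$. Now apply Lemma 2.1. ∎

## 4 A Matching Lower Bound

### 4.1 Blocks and Closures

We use the construction twice, so we keep its parameters general. Let $s,b,N,Q$ be positive integers, put $d=sb$, and assume that
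$$b\ge20,\qquad N\ge\max(2^b,4d^2),\qquad2\le Q\le\sqrt N.\tag{4}$$
Divide $n=dN$ coordinates into $d$ classes of size $N$. A *block* $W$ consists of one coordinate from each class, so $x_W$ is naturally a string in $\{0,1\}^d$.

**Lemma 4.1.** *There are $J=N^{3s}$ blocks $W_1,\dots,W_J$ such that, for $1\le m\le Q$, any $m$ of them cover more than $m(d-10s)$ coordinates.*

*Proof.* Choose the blocks independently and uniformly. Fix $m$ indices and expose the $md$ choices one at a time. Each choice repeats an earlier coordinate with conditional probability at most $Q/N$. So the probability of at least $10sm$ repeats is at most
$$2^{md}(Q/N)^{10sm}\le N^{-4sm}.$$
A union bound leaves a total failure probability of at most $\sum_{m\ge1}N^{3sm}N^{-4sm}<1$. ∎

Fix such blocks. Call a set $Y\subseteq[n]$ *closed* if it contains every block that it meets in at least $20s$ coordinates. Intersections of closed sets are closed, so every $X$ has a smallest closed superset $\overline X$. Let
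$$A(X)=\{j:W_j\subseteq\overline X\}.$$
Both $\overline X$ and $A(X)$ are monotone in $X$.

**Lemma 4.2.** *The following hold.*

1. *$A(\emptyset)=\emptyset$, and $A(W_j)=\{j\}$ for every $j$.*
2. *If $|X|\le Q$, then $|A(X)|<Q$ and $\overline X=X\cup\bigcup_{j\in A(X)}W_j$.*
3. *If $X\subseteq X'$ and $|X'|\le Q$, then $A(X')\setminus A(X)$ can be ordered as $j_1,j_2,\dots$ so that each $W_{j_u}$ meets $\overline X\cup W_{j_1}\cup\dots\cup W_{j_{u-1}}$ in fewer than $40s$ coordinates.*

*Proof.* (1) By Lemma 4.1 with $m=2$, two blocks share fewer than $20s$ coordinates. So $W_j$ is closed and contains no other block. The empty set is also closed.

(2) Start with $Y=X$. While some unlisted block meets $Y$ in at least $20s$ coordinates, list it and add its coordinates to $Y$. The process ends with $Y=\overline X$ and with the list $A(X)$. If it listed $Q$ blocks, they would cover at most $|X|+Q(d-20s)\le Q(d-10s)$ coordinates, contrary to Lemma 4.1.

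(3) Consider any $m\le Q$ blocks, and let $\deg(i)$ be the number of them that contain coordinate $i$. Then
$$\sum_{i:\deg(i)\ge2}\deg(i)\le2\sum_{i:\deg(i)\ge1}(\deg(i)-1)<20sm.$$
So one of these blocks shares fewer than $20s$ coordinates with the union of the others. Put it last and repeat. Apply this to $A(X')\setminus A(X)$. Each block in this set also meets $\overline X$ in fewer than $20s$ coordinates, because $\overline X$ is closed. ∎

### 4.2 Hiding a Density in the Uniform Distribution

We use the colorful Carathéodory theorem of Bárány [Bár82]. It states that if each of $D+1$ finite sets in $\mathbb R^D$ has the origin in its convex hull, then one can pick a point from each set so that the picked points also have the origin in their convex hull.

**Lemma 4.3.** *Let $h:\{0,1\}^d\to\mathbb R_{\ge0}$ have mean $1$ and degree at most $2s$. There are shifts $y_j\in\{0,1\}^d$ and a probability vector $\alpha$ on $[J]$ such that*
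$$\pi\big(\{x:x_{W_j}=z\}\big)=\alpha_j2^{-d}h(z\oplus y_j)$$
*defines a realization of the uniform distribution. Its size is at most $N^{4s}$.*

*Proof.* For each $j$, the $2^d$ functions $x\mapsto h(x_{W_j}\oplus y)-1$ average to zero. They lie in the space of mean-zero functions of degree at most $2s$. The dimension of this space is less than $(n+1)^{2s}$, which is at most $J$ by (4). Bárány's theorem therefore gives $y_j$ and $\alpha$ with
$$\sum_j\alpha_jh(x_{W_j}\oplus y_j)=1\quad\text{for all }x.$$
The left side is the density of the mixture $\pi$ relative to the uniform distribution. The size of $\pi$ is at most $J2^d\le N^{4s}$. ∎

To choose $h$, divide the $d$ positions into $s$ groups of size $b$, and define
$$\ell_a(z)=\frac1{\sqrt b}\sum_{i\in\text{group }a}(-1)^{z_i},\qquad a=1,\dots,s.$$
For the rest of this section, let $s$ be large and odd, and take
$$b=s,\qquad N=s^s,\qquad Q=\lfloor s^{s/4}\rfloor.$$
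These values satisfy (4). Set
$$h=\prod_{a=1}^s\frac{(1+\ell_a)^2}2,\qquad g=\prod_{a=1}^s\mathrm{sign}(\ell_a).$$
The function $h$ is nonnegative, has mean $1$, and has degree at most $2s$. The next lemma shows that $g$ correlates with $h$ far better than with any bounded function of $40s$ bits.

**Lemma 4.4.** *For uniform $z$, we have $\mathbb E[gh]\ge2^{-s}$. If at most $40s$ bits of $z$ are fixed arbitrarily, then the conditional expectation of $g$ has absolute value at most $\delta=(80/\sqrt s)^s$.*

*Proof.* By symmetry, $\mathbb E[\mathrm{sign}(\ell_a)(1+\ell_a)^2/2]=\mathbb E|\ell_a|$. Since $\mathbb E\ell_a^2=1$ and $\mathbb E\ell_a^4\le3$, Hölder's inequality gives $\mathbb E|\ell_a|\ge1/\sqrt3$. The groups are independent, which proves the first claim.

Now suppose that $t$ bits of one group are fixed. Let $v$ be the sum of their signs, and let $Z$ be the sum of the other $s-t$ signs. Since $v+Z$ is odd and $Z$ is symmetric,
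$$|\mathbb E\,\mathrm{sign}(v+Z)|=\Pr\big[|Z|<|v|\big].$$
This event involves at most $t$ values of $Z$, each of probability at most $(s-t+1)^{-1/2}$. So its probability is at most $2t/\sqrt s$ when $t\le s/2$. The same bound is trivial when $t>s/2$.

If $t_a$ bits are fixed in group $a$, the conditional expectation of $g$ is therefore at most $\prod_a(2t_a/\sqrt s)$ in absolute value. Since $\sum_at_a\le40s$, the AM–GM inequality bounds this by $\delta$. ∎

### 4.3 An Almost Multilinear Function

Let $\pi$ and $y_j$ be given by Lemma 4.3, and put $g_j(x)=g(x_{W_j}\oplus y_j)$. With $\iota=\sqrt{-1}$, define
$$G_X(x)=\prod_{j\in A(X)}\Big(1+\frac{\iota\,g_j(x)}{\sqrt Q}\Big)\qquad\text{for }|X|\le Q.$$
Any product of at most $Q$ such factors has modulus at most $(1+1/Q)^{Q/2}<2$. This is the reason for using imaginary coefficients.

For a subcube $C$ whose set of fixed coordinates is $X$, let
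$$\psi(C)=\Big(1-\frac{|X|}Q\Big)\,\mathrm{Im}\,\mathbb E_{U_C}[G_X]$$
if $|X|\le Q$, and let $\psi(C)=0$ otherwise.

**Lemma 4.5.** *For large $s$, we have $|\langle\psi,\partial(C,i)\rangle|\le4/Q$ for all $(C,i)$.*

*Proof.* Let $X$ be the set of fixed coordinates of $C$, and let $X'=X\cup\{i\}$. If $|X|\ge Q$, all three values of $\psi$ vanish. Otherwise, both halves of $C$ use the same function $G_{X'}$, so
$$\tfrac12\psi(C^{i\to0})+\tfrac12\psi(C^{i\to1})=\Big(1-\frac{|X|+1}Q\Big)\,\mathrm{Im}\,\mathbb E_{U_C}[G_{X'}].$$
It follows that
$$|\langle\psi,\partial(C,i)\rangle|\le\frac2Q+\big|\mathbb E_{U_C}[G_{X'}-G_X]\big|.\tag{5}$$

Order $A(X')\setminus A(X)$ as in Lemma 4.2(3), and telescope:
$$G_{X'}-G_X=\frac\iota{\sqrt Q}\sum_uH_u\,g_{j_u},\qquad H_u=G_X\prod_{v<u}\Big(1+\frac{\iota\,g_{j_v}}{\sqrt Q}\Big).$$
The function $H_u$ has modulus at most $2$, and it depends only on the coordinates in
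$$Y_u=\overline X\cup W_{j_1}\cup\dots\cup W_{j_{u-1}}.$$
Condition on those coordinates. Since $Y_u\supseteq X$, the remaining coordinates are uniform under $U_C$. Fewer than $40s$ coordinates of $W_{j_u}$ lie in $Y_u$. So Lemma 4.4 gives $|\mathbb E_{U_C}[H_ug_{j_u}]|\le2\delta$.

There are fewer than $Q$ summands, so the last term of (5) is at most $2\sqrt Q\,\delta$. For large $s$ this is at most $2/Q$, because $Q^{3/2}\delta\le(80s^{-1/8})^s\le1$. ∎

*Proof of the lower bound in Theorem 1.2.* Let $\pi'$ put all its weight on the whole cube. By Lemma 4.2(1), $\langle\psi,\pi'\rangle=0$, and
$$\psi\big(\{x:x_{W_j}=z\}\big)=\Big(1-\frac dQ\Big)\frac{g(z\oplus y_j)}{\sqrt Q}.$$
Hence, by Lemma 4.4,
$$\langle\psi,\pi\rangle=\Big(1-\frac dQ\Big)\frac{\mathbb E[gh]}{\sqrt Q}\ge\frac{2^{-s-1}}{\sqrt Q}.$$
Observation 2.2 and Lemma 4.5 now give
$$\mathrm{dist}(\pi,\pi')\ge2^{-s-3}\sqrt Q=\exp\big((\tfrac18-o(1))\,s\ln s\big).$$
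The size of $\pi$ is at most $s^{4s^2}$. Given $k$, choose the largest odd $s$ with $s^{4s^2}\le k$. Then
$$(s\ln s)^2=(\tfrac18+o(1))\ln k\,\ln\ln k.$$
The bound follows because $8^{3/2}<23$. ∎

## 5 Application: Relabelling and Stochastic Decision Trees

### 5.1 Following a Filling

A filling may have exponentially many nonzero entries, but one sample meets only a few of them. We treat the filling as a flow and follow a random path through it.

Let $f=\mathrm{Fill}(\pi'-\pi)$, with $r$ chosen as after (3). Write $f^+$ and $f^-$ for its positive and negative parts. Write $(P,i)\succ C$ if $C$ is one of the two halves of $P$ along coordinate $i$. The equation $\partial f=\pi'-\pi$ says that the following two expressions agree:
$$\begin{aligned}w(C)&=\pi'(C)+\sum_if^+(C,i)+\tfrac12\sum_{(P,i)\succ C}f^-(P,i)\\&=\pi(C)+\sum_if^-(C,i)+\tfrac12\sum_{(P,i)\succ C}f^+(P,i).\end{aligned}\tag{6}$$

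> **Algorithm 2: Relabel$(C,x)$**
>
> Repeatedly choose one of the following actions.
>
> 1. With probability $\pi'(C)/w(C)$, output $C$ and stop.
> 2. For each free $i$, with probability $f^+(C,i)/w(C)$, read $x_i$ and replace $C$ by $C^{i\to x_i}$.
> 3. For each $(P,i)\succ C$, with probability $f^-(P,i)/(2w(C))$, replace $C$ by $P$.

*Proof of Theorem 1.3.* The algorithm is a Markov chain on pairs $(C,x)$ with $x\in C$. By (6), every subcube it reaches has $w(C)>0$, and the probabilities sum to one. Let $\mathbf P$ be the substochastic transition matrix given by actions 2 and 3. Define the measures
$$\nu_0(C,x)=\pi(C)U_C(x),\qquad\nu(C,x)=w(C)U_C(x).$$
If $C$ is a half of $P$ and $x\in C$, then $U_C(x)=2U_P(x)$. So the second line of (6) says exactly that
$$\nu=\nu_0+\nu\mathbf P.$$
Iterating gives $\sum_{t\ge0}\nu_0\mathbf P^t\le\nu$. The expected number of actions is therefore at most
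$$\sum_Cw(C)=1+\|f\|_1.$$
In particular, the chain stops almost surely. The probability that it stops at $(C,x)$ is at most $\pi'(C)U_C(x)$. Both quantities sum to one, so they are equal. The bound on the number of coordinates read follows from (3).

Each action needs only $n$ entries of $f$. The entry $f(C,i)$ can be created by only one recursive call of Fill, namely the one reached by following the letters $C_n,C_{n-1},\dots,C_{i+1}$. Every vector on that branch has at most $2k$ nonzero entries. So each entry can be computed with $\mathrm{poly}(n,k)$ operations, where we count a real power as one operation. ∎

### 5.2 The Size of a Generating Tree

*Proof of the upper bound in Theorem 1.4.* Run Algorithm 2 from the one-component realization to the given realization. Stop with an arbitrary label from that realization if the algorithm attempts more than $D=\lceil2\|f\|_1/\epsilon\rceil$ reads. By Markov's inequality, this changes the output with probability at most $\epsilon/2$.

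Fixing the random choices gives a deterministic tree of depth at most $D$. Draw $M=\lceil k/\epsilon^2\rceil$ such trees independently, and join them under a stochastic root that picks one uniformly. For each $x$, the empirical distribution of their outputs has expected total variation error at most $\frac12\sqrt{k/M}\le\epsilon/2$. So some choice of trees has total error at most $\epsilon$. It has at most $M2^D$ leaves, and (3) finishes the proof. ∎

For the lower bound, we hide a density with very small support. The search problem that results resembles the one of Yamakawa and Zhandry [YZ22], in that a few queries come close to only a few candidates, and each candidate is unlikely to be a solution.

*Proof of the lower bound in Theorem 1.4.* Let $s$ be large, and take
$$b=160,\qquad N=4^s,\qquad\gamma=(1-2^{-160})^{s/2},\qquad Q=\lfloor\gamma^{-1/2}\rfloor=2^{\Omega(s)}.$$
These values satisfy (4). Apply Lemma 4.3 to $h=\prod_a\ell_a^2$. This gives a realization $\pi$ of the uniform distribution of size at most $2^{8s^2}$.

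Call block $j$ *good* for $x$ if $h(x_{W_j}\oplus y_j)>0$. In a labelled sample from $\pi$, the label always belongs to a good block.

Suppose that fewer than $40s$ coordinates of a block are known and the rest are uniform. Then at least half of its groups have fewer than $80$ known bits. Independently, each such group has $\ell_a=0$ with probability at least $2^{-160}$. So the block is good with probability at most $\gamma$.

Now consider a stochastic decision tree with at most $2^{Q/2}$ leaves. It reads more than $Q-d$ distinct coordinates with probability at most $2^{Q/2}2^{-(Q-d)}=o(1)$. Abort those runs, fix the random choices, and make the tree finish by reading the whole block of its label. It now reads at most $Q$ coordinates.

We expose $x$ so that when the tree has read the set $X$, exactly the coordinates in $\overline X$ are known. When the tree asks for coordinate $i$, we first expose the blocks of $A(X\cup\{i\})\setminus A(X)$ in the order given by Lemma 4.2(3), and then expose $x_i$.

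Each block has fewer than $40s$ known coordinates just before it is exposed. So it is good with conditional probability at most $\gamma$. By Lemma 4.2(2), fewer than $Q$ blocks are exposed in total, and the block of the label is among them. Thus the label belongs to a good block with probability at most $Q\gamma+o(1)=o(1)$.

The tree is therefore at total variation distance $1-o(1)$ from a labelled sample. Taking $s=\lfloor\sqrt{(\log_2k)/8}\rfloor$ completes the proof. ∎

## 6 Multilinear Stability and the Limits of the Method

### 6.1 Approximately Multilinear Functions

*Proof of Corollary 1.5.* Identify each subcube with its center in $\{0,\frac12,1\}^n$. A multilinear polynomial takes its average over a subcube at the center. So a vector is orthogonal to all multilinear polynomials exactly when it is a relation.

By linear programming duality, the best uniform approximation error of $\psi$ on a set $S$ is the maximum of $\langle\psi,c\rangle$ over relations $c$ supported on $S$ with $\|c\|_1\le1$. If $\|c\|_1=1$, then $2c^+$ and $2c^-$ are realizations of the same distribution. By Observation 2.2, the error is at most $\Delta(|S|)/2$.

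For the converse, take $Q/4$ times the function of Section 4.3, and let $S$ be the support of $\pi-\pi'$ there. ∎

### 6.2 General Product Distributions

For mixtures of arbitrary product distributions, let a split replace weight $t$ of one component by an equivalent mixture of two product distributions that differ from it in just one coordinate. A merge is again the reverse, and either move costs $t$.

**Proposition 6.1.** *The largest distance between two realizations of the same distribution by at most $k$ product distributions is between $2k-2$ and $4k-2$.*

*Proof.* For the upper bound we follow the induction in [CM19, Section 5.4]. Pick a coordinate in which the centers of the two realizations are not all equal. Split every component between the smallest and the largest value in that coordinate. The two corresponding Bernoulli distributions are linearly independent, so the two mixtures agree on each branch separately. Each branch has fewer distinct centers. After at most $2k-1$ rounds we reach a common refinement, and each round costs at most $1$ on each side.

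For the lower bound, let $n=2k-2$. A finite difference of order $n+1$ annihilates polynomials of degree $n$, so
$$\sum_{j=0}^{n+1}(-1)^j\binom{n+1}j\,\mathrm{Bernoulli}\Big(\frac j{n+1}\Big)^{\otimes n}=0.$$
After normalization, the even terms and the odd terms are two realizations of size $k$. For each component, count the coordinates whose mean is an even multiple of $1/(n+1)$. The average count is $n$ in one realization and $0$ in the other. A move changes it by at most its cost. ∎

### 6.3 Distributions That Are Only Close

Let $k=4^d$, and take $k$ disjoint sets of $d$ coordinates. Let $C_j$ be the subcube that fixes the $j$th set to all ones, and mix the $C_j$ with equal weights. Under the uniform distribution, the density of this mixture has variance $(2^d-1)/k$. So the mixture is within $k^{-1/4}$ of uniform in total variation distance.

Now let $x$ be uniform. When an algorithm first touches or names one of the sets, that set is all ones with conditional probability $2^{-d}=k^{-1/2}$. An algorithm that reads $q$ coordinates therefore names a subcube containing $x$ with probability at most $(q+1)/\sqrt k$. So Theorem 1.3 fails for mixtures that are only this close, even if a constant error in the output is allowed.
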